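# The Markov guarantee in pathwise average reward Markov games is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers two-person zero-sum Markov games with finitely many states and actions and with rational data. States and past actions are fully observed, and the criterion is the expectation of the limsup of the average rewards along the play. It is known that the value, and the most that stationary strategies can guarantee, are computable algebraic numbers. We show that this fails for Markov strategies. Every number in $[0,1]$ that is the supremum of a computable sequence of rationals is the Markov guarantee of a game with rewards $0$ and $1$ and deterministic transitions. So this guarantee may be transcendental, and even noncomputable. It is undecidable whether a game has a value within the class of Markov strategies, already for a fixed number of states and actions. Moreover, no algorithm separates games in which Markov strategies are almost optimal from games in which they are almost worthless.

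## 1. Introduction, Notations and a Preliminary Result

This paper is about what a player can secure in an average reward Markov game when his decisions depend only on the time and the current state. Van der Wal [19] showed that successive approximations give an $\varepsilon$-band for the value, and stationary $\varepsilon$-optimal strategies, if the game is unichained or if its functional equation has a solution. He also recalled that without such conditions there may be no value even within the class of Markov strategies. The standard example is the Big Match (Gillette [11], Blackwell and Ferguson [3]). Two questions arise. Which games do have a value in Markov strategies? And can one always find an $\varepsilon$-band for the amount that these strategies guarantee?

For the two neighbouring classes of strategies the situation is well understood. With all strategies admitted the value exists (Mertens and Neyman [17]). For rational data it is algebraic (Bewley and Kohlberg [2]) and can be approximated to any precision (Chatterjee, Majumdar and Henzinger [4]). The best stationary guarantee is described by a finite nonlinear program (Filar, Schultz, Thuijsman and Vrieze [7]), so by Tarski's theorem it is algebraic and computable too.

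Less is known about Markov strategies. Flesch, Thuijsman and Vrieze showed that they suffice whenever a player has an optimal strategy [8], and that they can be strictly better than stationary ones [9]. The power of a clock combined with a finite memory has been studied by Hansen, Ibsen-Jensen and Neyman [12, 13] and, for Büchi objectives, by Kiefer, Mayr, Shirmohammadi and Totzke [15]. Undecidability is known when the state is hidden (Madani, Hanks and Condon [16]) and for equilibria with many players (Ummels and Wojtczak [18]).

Here we show that neither of the two questions has an algorithmic answer, although nothing is hidden and the game is zero-sum. In section 2 we attach a probabilistic automaton to the Big Match and bound the Markov guarantee from above, using successive approximations. In section 3 we show that the bound is exact. In section 4 we draw the conclusions.

One restriction must be stressed. We use the criterion of Blackwell and Ferguson, in which the limit is taken along the play, before the expectation. In [19] the expectation is taken first. This makes no difference for the value or for stationary strategies. But our Markov strategies rely on the pathwise criterion, and we claim nothing about the other one.

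We follow the notation of [19]. The state space $S$ is finite. In state $i$ the players $P_1$ and $P_2$ simultaneously choose actions $k$ and $\ell$ from finite sets. Then $P_2$ pays $r(i,k,\ell)$ to $P_1$, and the next state is $j$ with probability $p(j|i,k,\ell)$. A strategy may randomize and may use all earlier states and actions. A *policy* prescribes a mixed action in each state. Policies $f$ and $h$ of $P_1$ and $P_2$ determine a transition matrix $P(f,h)$. A *Markov strategy* is a sequence of policies $(f_0,f_1,\dots)$, and $\mathcal M$ denotes the class of Markov strategies of either player.

Each game has a specified initial state. With $r_t$ the reward at time $t$, the payoff of the strategies $\pi$ and $\rho$ is

$$g(\pi,\rho):=\mathbb E^{\pi,\rho}\Big[\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}r_t\Big].\tag{1.1}$$

Let $G$ be the value, and define

$$G_M:=\sup_{\pi\in\mathcal M}\inf_{\rho}g(\pi,\rho),\qquad 
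\underline G:=\sup_{\pi\in\mathcal M}\inf_{\rho\in\mathcal M}g(\pi,\rho),\qquad 
\overline G:=\inf_{\rho\in\mathcal M}\sup_{\pi\in\mathcal M}g(\pi,\rho).$$

Then $G_M\le\underline G\le\overline G$. We call $G_M$ the *Markov guarantee*. The game *has a value in Markov strategies* if $\underline G=\overline G$. In all games constructed below we have $G_M=\underline G$ and $\overline G=G$. So for these games it is equivalent to ask whether $P_1$ has $\varepsilon$-optimal Markov strategies for all $\varepsilon>0$.

It is convenient to use random transitions. They can be removed afterwards by the usual jointly controlled lottery.

**Lemma 1.** From a game with rational transition probabilities one can construct a game with deterministic transitions that has the same states, the same set of rewards, and the same $G$, $G_M$, $\underline G$ and $\overline G$.

**Proof.** Let $N$ be a common denominator of the probabilities. Along with his action, let each player name a residue modulo $N$. Let the sum of the residues determine the next state, with $Np(j|i,k,\ell)$ of the possible sums leading to $j$.

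A strategy of the old game is *lifted* by drawing the residues uniformly and independently. Suppose one player uses a lifted strategy. Then any strategy of his opponent gives the same law of states and original actions as some strategy of the old game, namely the conditional law of the opponent's action given the original history. If the opponent's strategy is Markov, this is the Markov strategy obtained by dropping the residues.

So lifts of $\varepsilon$-optimal strategies keep their guarantees, and $G$ is unchanged. For each of the other three numbers, lifting the strategy of the outer player gives one inequality. Dropping his residues and lifting the reply gives the other. □

## 2. The Automaton Game

An *automaton* $\mathcal A$ consists of a finite set $Q$, an element $q_0\in Q$, a finite alphabet $\Sigma$, rational stochastic matrices $M_\sigma$ on $Q$ for $\sigma\in\Sigma$, and rational weights $c(q)\in[0,2]$. For a word $w=\sigma_1\cdots\sigma_n$, possibly empty, put

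$$c(q,w):=(M_{\sigma_1}\cdots M_{\sigma_n}c)(q).$$

Further define

$$c^*:=\inf_w c(q_0,w),\qquad v:=\max\{0,1-c^*\}.$$

An ordinary probabilistic automaton has a set of accepting states. If we give these weight $0$ and the other states weight $1$, then $v$ is the supremum of the acceptance probabilities of all words.

We may assume that $\Sigma$ contains a *blank* letter whose matrix is the identity, since adding one does not change $c^*$. Let $\#$ be a new letter, and put

$$\Sigma':=\Sigma\cup\{\#\},\qquad m:=|\Sigma'|,\qquad \alpha:=\frac1{4m^2},\qquad \beta:=2m\alpha .$$

The game $\Gamma(\mathcal A)$ has the states $s,0^*,1^*,H,I,J$, a *gate* $F_\sigma$ for each $\sigma\in\Sigma'$, and the states $q\in Q$. The states $0^*$ and $1^*$ are absorbing, with rewards $0$ and $1$.

The initial state is $s$. There the reward is $0$ if $P_2$ chooses $\ell=0$, and $1$ otherwise. The next state is given by the following table.

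| | $\ell=0$ | $\ell=1$ | $\ell=2$ |
|---|---|---|---|
| wait | $s$ | $s$ | $s$ |
| stop | $1^*$ | $0^*$ | $0^*$ |
| leave | $J$ | $q_0$ | $I$ |

In all remaining states the reward is $0$. In $H$, player $P_1$ chooses between staying in $H$ and moving to $s$.

From $I$, $J$, the gates and the states of $Q$, the system moves to $H$ with probability $\frac12$. In addition it makes the transitions listed below. All probability that is left over goes to $I$.

* From $I$ there are no listed transitions.
* From $J$ the system moves to each gate with probability $\alpha$.
* In a gate, $P_1$ chooses *open* or *closed*. A closed gate has no listed transitions. An open gate $F_\sigma$ with $\sigma\in\Sigma$ has the transitions of $J$. The open gate $F_\#$ leads to $s$ with probability $\frac12$.
* In $q\in Q$, player $P_1$ names a letter $\sigma\in\Sigma'$ and $P_2$ chooses a set $T\subseteq\Sigma'$. For each $\tau\in T\setminus\{\sigma\}$ the system moves to $F_\tau$ with probability $\beta$. If $\sigma\in\Sigma$, it also moves to $q'\in Q$ with probability $\alpha M_\sigma(q,q')$. If $\sigma=\#$ and $\#\in T$, it also moves to $F_\#$ with probability $\alpha c(q)$.

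The listed probabilities sum to at most $\frac12$, because $m\alpha\le\frac12$ and $(m-1)\beta+2\alpha\le\frac12$. Our main theorem is the following.

**Theorem 1.** Under criterion (1.1) the game $\Gamma(\mathcal A)$ has

$$G=\overline G=\frac12,\qquad G_M=\underline G=\frac{v}{1+v}.$$

The idea is as follows. In the Big Match, $P_2$ defeats a Markov strategy by paying until the probability of absorption is nearly exhausted, and then ceasing to pay [3]. The action *leave* lets $P_1$ resist this, provided that a return to $s$ is more likely from $J$ than from $q_0$. To return from $J$ he must open gates. But an open gate also admits the play from every state of $Q$ in which he names a different letter. So he does best to open one gate at a time and to name its letter in all states of $Q$. Although he observes the state, he can then only feed a word to the automaton.

We begin with the easy part of the theorem.

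**Lemma 2.** $G=\overline G=\frac12$.

**Proof.** Let $P_2$ always use $(\frac12,\frac12,0)$ in $s$. Then $0^*$ and $1^*$ are reached with equal probability. Without absorption, the limsup in (1.1) is almost surely at most $\frac12$, by the strong law of large numbers. So $G\le\frac12$ and $\overline G\le\frac12$.

If $P_1$ never leaves, the game is the Big Match, which has value $\frac12$ by [3]. Hence $G=\frac12$.

Finally, let a Markov strategy of $P_2$ be given. If at some time it chooses $\ell=0$ in $s$ with probability at least $\frac12$, then $P_1$ waits until that time and stops. Otherwise he waits forever. In both cases he obtains at least $\frac12$. □

For the rest of this section, fix a Markov strategy $\pi=(f_0,f_1,\dots)$ and numbers $x,z\ge0$ with

$$v(1-z)\le x\le 1-z.\tag{2.1}$$

Consider the decision problem in which $P_2$ must use $(z,1-z,0)$ in $s$, is free in the states of $Q$, and maximizes the probability that the state at time $n$ is absorbing. Let $u^n_t(i)$ be this maximum from state $i$ at time $t\le n$. It is obtained by successive approximations: $u_n^n$ is the indicator of $\{0^*,1^*\}$, and

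$$u_t^n=\max_h P(f_t,h)\,u^n_{t+1},\tag{2.2}$$

where $h$ ranges over the policies with $h(s)=(z,1-z,0)$.

**Lemma 3.** For all $t\le n$,

$$z\,u_t^n(J)+(1-z)\,u_t^n(q_0)\ \ge\ (1-x)\,u_t^n(J)+x\,u_t^n(I).\tag{2.3}$$

**Proof.** Fix $n$ and put $d_t(i):=u_t^n(i)-u_t^n(I)$. These differences may be negative. Writing $a^+=\max\{a,0\}$, define $Y_n:=0$ and

$$Y_t:=\alpha\sum_{\sigma\in\Sigma'}d_{t+1}(F_\sigma)^+\qquad(t<n).$$

The state $J$, the gates and the states of $Q$ all lead to $H$ with the same probability as $I$ does. So in these states the recursion for $d_t$ involves only the listed transitions. In particular $d_t(J)\le Y_t$. For $\sigma\in\Sigma$, the number $d_t(F_\sigma)$ is $d_t(J)$ times the probability that this gate is open. Thus

$$d_t(J)\le Y_t,\qquad d_t(F_\sigma)^+\le Y_t\quad(\sigma\in\Sigma).\tag{2.4}$$

We show by backward induction that for each $t$ there is a word $w_t$, *the same for all $q$*, such that

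$$d_t(q)\ge c(q,w_t)\,Y_t\qquad\text{for all }q\in Q.\tag{2.5}$$

For $t=n$ both sides are zero. Assume (2.5) for $t+1$, and put $\xi_\sigma:=d_{t+1}(F_\sigma)^+$. Let $w^\sigma:=\sigma w_{t+1}$ for $\sigma\in\Sigma$, and let $w^\#$ be the empty word. For $\sigma\in\Sigma$, the induction hypothesis and (2.4) give

$$\sum_{q'}M_\sigma(q,q')\,d_{t+1}(q')\ge c(q,w^\sigma)\,Y_{t+1}\ge c(q,w^\sigma)\,\xi_\sigma .$$

Let $P_2$ choose $T=\{\tau:\xi_\tau>0\}$. It follows that $d_t(q)$ is at least the average, under the mixed action $f_t(q)$, of the numbers

$$E_\sigma:=\alpha\,c(q,w^\sigma)\,\xi_\sigma+\beta\sum_{\tau\ne\sigma}\xi_\tau\qquad(\sigma\in\Sigma').$$

Choose $\sigma^*$ with $\xi_{\sigma^*}$ maximal, and set $w_t:=w^{\sigma^*}$. This choice does not depend on $q$. Since $\beta\ge2\alpha\ge\alpha c(q,w_t)$, we have $E_{\sigma^*}\ge c(q,w_t)Y_t$. For $\sigma\neq\sigma^*$ we have

$$E_\sigma\ge\beta\,\xi_{\sigma^*}=2m\alpha\,\xi_{\sigma^*}\ge2Y_t\ge c(q,w_t)\,Y_t .$$

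This proves (2.5).

By (2.1), $0\le1-x-z\le(1-z)(1-v)\le(1-z)c^*$. The left side of (2.3) minus the right side therefore equals

$$(1-z)\,d_t(q_0)-(1-x-z)\,d_t(J)\ \ge\ \big[(1-z)c^*-(1-x-z)\big]Y_t\ \ge\ 0 .\qquad\square$$

Let $h^\circ$ be the policy of $P_2$ that uses $(1-x,0,x)$ in $s$ and $T=\emptyset$ in the states of $Q$.

**Lemma 4.** For every $\varepsilon>0$ there are a time $n_0$ and a Markov strategy $\rho$ such that

i) before time $n_0$ the strategy $\rho$ uses $(z,1-z,0)$ in $s$, and from time $n_0$ on it uses $h^\circ$;

ii) under $(\pi,\rho)$, the probability that an absorbing state is first entered after time $n_0$ is at most $\varepsilon$.

**Proof.** First we observe that

$$P(f_t,h^\circ)\,u_{t+1}^n\le u_t^n\qquad(t<n).\tag{2.6}$$

Outside $s$ this follows from (2.2). In $s$ the contributions of *wait* and *stop* do not depend on the action of $P_2$, and those of *leave* are compared in Lemma 3.

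The sequence $u_0^n(s)$ is nondecreasing in $n$. Call its limit $u^*$, and choose $n_0$ with $u_0^{n_0}(s)\ge u^*-\varepsilon$. Let $\rho$ use maximizers of (2.2) for horizon $n_0$ before time $n_0$, and $h^\circ$ afterwards.

Absorption by time $n_0$ then has probability $u_0^{n_0}(s)$. Let $S_{n_0}$ be the state at that time. By (2.6) and (2.2), absorption by any later time $n$ has probability at most

$$\mathbb E^{\pi,\rho}\,u^n_{n_0}(S_{n_0})\le u^n_0(s)\le u^* .\qquad\square$$

**Corollary 1.** $\underline G\le v/(1+v)$.

**Proof.** Take $x=z=v/(1+v)$, which satisfies (2.1), and take $\rho$ from Lemma 4. Let $a$ be the probability of absorption by time $n_0$. Then $1^*$ is reached by that time with probability $za$, and later with probability at most $\varepsilon$. Without absorption, the limsup in (1.1) is almost surely at most $x$. Hence

$$g(\pi,\rho)\le za+\varepsilon+x(1-a)=\frac v{1+v}+\varepsilon .\qquad\square$$

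Thus neither randomizing nor observing the state of the automaton takes $P_1$ beyond $v/(1+v)$.

## 3. A Word Yields a Markov Strategy

In this section we fix a word $w$ with $c:=c(q_0,w)<1$, and numbers $x,z\in(0,1)$ with

$$x<(1-c)(1-z).\tag{3.1}$$

With $b:=c+(1-c)z$, this says that $b<1-x$.

We build a Markov strategy out of rounds, which are grouped into phases. During a phase, the probability of being in $s$ records how often $P_2$ has refused to pay. A time-varying test with a fixed finite memory goes back to Cover [6]. The use of phases with summable risks, and of one bit that is reset by the clock, is in the spirit of [12, 15].

Fix an integer $R\ge1$. A *round* occupies $D:=R+|w|+2$ time units, numbered $0,\dots,D-1$. Let $\sigma_2,\dots,\sigma_{D-1}$ consist of $R-1$ blanks, followed by $w$, followed by $\#$. Put

$$a_t:=\tfrac12\alpha^{D-2-t}\quad(0\le t<R),\qquad \kappa:=\frac1R\sum_{t<R}\frac1{a_t}\ \ge\ 2 .$$

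A round has parameters $\nu,\delta>0$ with $\kappa\nu+\delta<1$. In it $P_1$ acts as follows.

* At time $t\ge2$ he opens $F_{\sigma_t}$. In all other cases he closes the gates.
* In every state of $Q$ he names $\sigma_{t+1}$ at time $t$, for $1\le t\le D-2$. At the other times he names $\#$.
* In $H$ he stays.
* In $s$ he randomizes so that, if the round starts in $s$, he leaves at time $t<R$ with probability $\nu/(Ra_t)$ and stops at time $t<R$ with probability $\delta/R$. With the remaining probability $1-\kappa\nu-\delta$ he waits throughout.

The mixed action in $s$ at time $t$ is found by dividing these probabilities by the probability of having waited so far. It depends only on $t$, so a round is a sequence of policies. A round that starts in $\{H,I\}$ remains in that set.

**Lemma 5.** Let a round start in $s$, and let $P_2$ use a pure strategy. Let $y$ be the fraction of the times $t<R$ at which he would choose $\ell=0$ if $P_1$ had waited so far. Then the round ends in $\{s,H,I,0^*,1^*\}$, and

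i) it ends in $1^*$ with probability $\delta y$, and in $0^*$ with probability $\delta(1-y)$;

ii) the probability that $P_1$ leaves and the round ends in $s$ lies between $\nu y$ and $\nu\big(y+c(1-y)\big)$;

iii) if $P_1$ waits throughout, he receives at least $R(1-y)$.

**Proof.** Statements i) and iii) are immediate. At time $D-2$ the letter $\#$ is named, and at time $D-1$ only $F_\#$ is open. This gives the set of final states. Also, a return to $s$ is possible only at the end of the round.

Suppose that $P_1$ leaves at time $t$. From $J$, a return requires passing the open gates at times $t+2,\dots,D-1$, which has probability $a_t$. From $q_0$, every gate entered by a transition of probability $\beta$ is closed. So a return requires staying in $Q$ while some blanks and $w$ are read, and then passing $F_\#$. The sets $T$ do not affect the moves within $Q$, so this has probability at most $a_tc$. From $I$ there is no return. Multiplying by $\nu/(Ra_t)$ and summing over $t$ gives ii). □

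A *phase* has a parameter $\Lambda>0$ and an integer parameter $n>(\kappa+1)\Lambda$. Put

$$\nu:=\Lambda/n,\qquad X_j:=\big(1-(\kappa-b)\nu\big)^{n-j}\quad(0\le j\le n).$$

The phase lasts $nD+3$ time units and has three parts.

1. For two time units $P_1$ waits if he is in $s$. If he is in $H$, he stays at the first and moves to $s$ at the second.
2. Then he plays rounds $j=0,\dots,n-1$, with parameters $\nu$ and $\delta_j:=\nu(1-c)X_{j+1}\le\nu$.
3. In the last time unit he stops if he is in $s$, and stays if he is in $H$.

A phase that starts in $\{s,H,I\}$ ends in $\{H,I,0^*,1^*\}$. We call it *successful* if it ends in an absorbing state or if the total reward during the phase is at least $xnR$. Define $\varphi(1^*):=1$, $\varphi(0^*):=0$, and $\varphi:=z$ in all other states. Finally put

$$\lambda(\Lambda):=\exp\big(-\Lambda(\kappa-b)\big),\qquad \mu(\Lambda):=\tfrac14\exp\big(-\Lambda(\kappa-1+x)\big).$$

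**Lemma 6.** Fix $\Lambda$. For all sufficiently large $n$ the following holds for every starting state in $\{s,H,I\}$ and every strategy of $P_2$.

i) The expectation of $\varphi$ at the end of the phase is at least $z-\lambda(\Lambda)$.

ii) The phase is successful with probability at least $\mu(\Lambda)$.

**Proof.** Over a finite horizon every strategy is equivalent to a mixture of pure ones, so let $P_2$ use a pure strategy.

i) Let $\varphi_j$ agree with $\varphi$, except that $\varphi_j(s):=z-X_j$. Suppose that round $j$ starts in $s$. By Lemma 5, the expectation of $\varphi_{j+1}$ at its end is at least

$$z+\delta_j(y-z)-X_{j+1}\big[1-\kappa\nu+\nu c+\nu(1-c)y\big].$$

By the choice of $\delta_j$ the terms in $y$ cancel, and this equals

$$z-X_{j+1}\big[1-\kappa\nu+\nu b\big]=z-X_j=\varphi_j(s).$$

From $H$, $I$ and the absorbing states there is no change. So the expectation of $\varphi_j$ after $j$ rounds is nondecreasing in $j$. Since $\varphi_n(s)=z-1<0$, the last time unit causes no decrease either. The final expectation of $\varphi$ is thus at least $z-X_0\ge z-\lambda(\Lambda)$.

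ii) Let the *score* be the sum of the numbers $1-y$ over the rounds so far in which $P_1$ waited in $s$ throughout. By Lemma 5 iii), success is certain once the score reaches $xn$. Put

$$\theta:=\frac{\nu}{1-\kappa\nu},\qquad B_j(C):=\big(1-(\kappa-1)\nu\big)^{n-j}\exp\big(\theta(C-xn-1)\big).$$

Note that $B_j(C)\le1$ for $C\le xn+1$. We claim that if the state after $j$ rounds is $s$ and the score is $C<xn$, then success has conditional probability at least $B_j(C)$.

For $j=n$ this is clear, because $P_1$ then stops. Assume the claim for $j+1$. If $P_1$ stops in round $j$, or waits throughout, then success has conditional probability at least $B_{j+1}(C+1-y)$. If he leaves and returns, it has conditional probability at least $B_{j+1}(C)$. By Lemma 5 the total is at least

$$B_{j+1}(C)\Big[(1-\kappa\nu)\exp\big(\theta(1-y)\big)+\nu y\Big]\ \ge\ B_{j+1}(C)\big[1-\kappa\nu+\nu\big]=B_j(C).$$

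This proves the claim. Round $0$ starts in $s$ with probability at least $\frac12$. Moreover $B_0(0)\to4\mu(\Lambda)$ as $n\to\infty$. Hence ii) holds for large $n$. □

**Lemma 7.** Assume (3.1). For every $\varepsilon\in(0,1)$ there is a Markov strategy of $P_1$ such that, against every strategy of $P_2$,

i) $\mathbb P(\text{absorption in }1^*)+z\,\mathbb P(\text{no absorption})\ge z-\varepsilon$;

ii) almost surely, either absorption occurs or $\limsup_n n^{-1}\sum_{t<n}r_t\ge(1-\varepsilon)x$.

**Proof.** Choose $R$ with $R/D\ge1-\varepsilon$. By (3.1),

$$\lambda(\Lambda)/\mu(\Lambda)=4\exp\big(-\Lambda(1-x-b)\big)\to0\qquad(\Lambda\to\infty).$$

For $j=1,2,\dots$ take a $\Lambda$ for which this ratio is at most $\varepsilon2^{-j-1}$, and repeat it $\lceil1/\mu(\Lambda)\rceil$ times. This gives a sequence $\Lambda_1,\Lambda_2,\dots$ with

$$\sum_i\lambda(\Lambda_i)\le\varepsilon,\qquad\sum_i\mu(\Lambda_i)=\infty .$$

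Let $P_1$ play consecutive phases with parameters $\Lambda_i$ and $n_i$. Choose $n_i$ large enough for Lemma 6, and at least $i$ times the total length of the earlier phases. All lengths are fixed in advance, so this is a Markov strategy.

By Lemma 6 i), the expectation of $\varphi$ at the end of every phase is at least $z-\varepsilon$. Passing to the limit gives i).

Count all phases after absorption as successful. By Lemma 6 ii) and Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many phases are successful. Suppose there is no absorption. At the end of a successful phase $i$, the average reward is at least

$$\frac{xn_iR}{n_i/i+n_iD+3},$$

and this tends to $xR/D$. This gives ii). □

**Proof of Theorem 1.** By Lemma 2 and Corollary 1, it remains to show that $G_M\ge v/(1+v)$ when $v>0$. Let $0<z<v/(1+v)$. Then $z<v(1-z)$, so some word satisfies (3.1) with $x=z$. The strategy of Lemma 7 guarantees at least $(1-\varepsilon)(z-\varepsilon)$. Now let $\varepsilon\downarrow0$ and $z\uparrow v/(1+v)$. □

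The same lemmas apply to the *Büchi criterion*, in which the payoff is the probability that $r_t=1$ for infinitely many $t$.

**Theorem 2.** Under the Büchi criterion $\Gamma(\mathcal A)$ has value $1$. Its Markov guarantee is $1$ if $c^*<1$, and $0$ if $c^*\ge1$.

**Proof.** For the value we use the familiar counting strategy (cf. de Alfaro and Henzinger [1]). Player $P_1$ never leaves, and after $j$ payments he stops with probability $\varepsilon2^{-j-1}$ at each time. Then $0^*$ is reached with probability at most $\varepsilon$. Plays without absorption and with finitely many payments have probability $0$.

If $c^*\ge1$, then $x=z=0$ satisfies (2.1). Under the reply of Lemma 4, the state $1^*$ is reached with probability at most $\varepsilon$. Otherwise there are only finitely many payments.

If $c^*<1$, then for each $z\in(0,1)$ some word and some $x>0$ satisfy (3.1). Under the strategy of Lemma 7, almost every play without absorption contains infinitely many payments. So this strategy guarantees $z-\varepsilon$. □

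Under both criteria, then, finding the Markov guarantee amounts to optimizing over the words of an arbitrary automaton.

## 4. The Markov Guarantee is not Computable

Except in Theorem 3 ii), the criterion in this section is (1.1). We first use the following theorem of Condon and Lipton [5]; see also [16].

> For each fixed $\eta\in(0,\frac12)$, no algorithm distinguishes the rational probabilistic automata that accept some word with probability greater than $1-\eta$ from those that accept every word with probability at most $\eta$.

**Theorem 3.** Consider finite games with rewards $0$ and $1$ and deterministic transitions.

i) Fix $\eta\in(0,\frac14)$. Among the games with value $\frac12$, no algorithm distinguishes those with $G_M\le\eta$ from those with $G_M\ge\frac12-\eta$. In particular, for no $\varepsilon<\frac12$ is there an algorithm that always finds an interval of length $\varepsilon$ containing $G_M$.

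ii) Under the Büchi criterion, among the games with value $1$, no algorithm distinguishes Markov guarantee $0$ from Markov guarantee $1$.

**Proof.** i) Give the accepting states weight $0$ and the other states weight $1$. If $v\le\eta$, then $v/(1+v)\le\eta$. If $v>1-\eta$, then $v/(1+v)\ge v/2\ge\frac12-\eta$. Apply Theorem 1 and Lemma 1. An interval of length less than $\frac12-2\eta$ would separate the two cases.

ii) Use the weights $0$ and $2$ instead. Then $c^*<1$ if and only if some word is accepted with probability greater than $\frac12$. Apply Theorem 2 and Lemma 1, whose proof does not depend on the criterion. □

Theorem 3 leaves open whether each single Markov guarantee is a simple number that merely cannot be found. We now show that this is not so. A real number is called *left-computable* if it is the supremum of a computable sequence of rationals. Every computable real is left-computable. So is $\sum_{n\in K}2^{-n}$ for a recursively enumerable set $K$ of positive integers, and this number is not computable if $K$ is undecidable.

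The next lemma uses a variant of the randomized comparison of counters due to Freivalds [10], which also underlies [5].

**Lemma 8.** For every left-computable $\gamma\in(\frac12,1)$ there is a rational probabilistic automaton whose acceptance probabilities have supremum $\gamma/4$.

**Proof.** The set of finite binary strings $\omega$ with $0.\omega<\gamma$ is recursively enumerable. So it is the language of a two-counter machine with one-way input [14]. An instruction of such a machine specifies the old and new control states, whether each counter is zero, the changes of the counters (in $\{-1,0,1\}$), and the input bit consumed, if any. We may assume that accepting runs begin and end with both counters zero.

A *block* is a word

$$U=\tau_1\,\mathsf a^{i_1}\mathsf b^{j_1}\,\tau_2\,\mathsf a^{i_2}\mathsf b^{j_2}\cdots\tau_n$$

with the following two properties, where we put $i_0=j_0=i_n=j_n=0$. The instructions $\tau_1,\dots,\tau_n$ form a path from the initial to the accepting control state. And the zero tests of $\tau_k$ agree with $(i_{k-1},j_{k-1})$. A deterministic finite automaton can recognize blocks.

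Let $\omega(U)$ be the string of input bits consumed, and let $\Delta_k,\Delta_k'$ be the changes prescribed by $\tau_k$. Put

$$e_k:=i_k-i_{k-1}-\Delta_k,\qquad e_k':=j_k-j_{k-1}-\Delta'_k .$$

The block is *correct* if all these errors vanish. The strings $\omega(U)$ of correct blocks are exactly those with $0.\omega<\gamma$. Define

$$\chi(U):=256^{-|U|},\qquad \psi(U):=\prod_{k=1}^n\frac{16^{e_k}+16^{-e_k}}2\cdot\frac{16^{e'_k}+16^{-e'_k}}2 .$$

Then $\psi(U)=1$ for correct blocks and $\psi(U)\ge8$ for the others.

While reading a block, a probabilistic automaton can generate three independent events.

* A *draw*, with probability $\chi(U)$. It tosses a coin with success probability $1/256$ at each letter and requires all tosses to succeed.
* A *win*, with probability $0.\omega(U)$. It tosses a fair coin at each input bit and requires a first head to occur, at a bit equal to $1$.
* An *alarm*, with probability $\chi(U)\psi(U)$.

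For the alarm, note that $\psi(U)$ is the expectation of $16^{\sum_k(\zeta_ke_k+\zeta'_ke'_k)}$ over independent uniform signs $\zeta_k,\zeta_k'$. The exponent is a sum of contributions of single letters. The letter $\tau_k$ contributes $-\zeta_k\Delta_k-\zeta_k'\Delta_k'$. Each $\mathsf a$ between $\tau_k$ and $\tau_{k+1}$ contributes $\zeta_k-\zeta_{k+1}$, and each $\mathsf b$ there contributes $\zeta'_k-\zeta'_{k+1}$. So the signs can be drawn while reading, with only four of them stored at a time. At a letter with contribution $a\in[-2,2]$, the automaton tosses a coin with success probability $16^{a-2}$. All these tosses succeed with probability $\chi(U)\psi(U)$.

Our automaton reads pieces of input that are terminated by a separator, and it ignores every piece that is not a terminated block. It uses fresh randomness for each block. It accepts if there is no alarm, there is at least one draw, and the first block with a draw also has a win.

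For a given input, let $p$ and $p'$ be the products of $1-\chi(U)$ over the correct and the incorrect blocks respectively. Since $1-8\chi\le(1-\chi)^8$, the probability of no alarm is at most $p\,(p')^8$. The other requirements are independent of the alarms, and have probability at most $\gamma(1-p)+(1-p')$. So the acceptance probability is at most

$$(p')^8\Big(\frac\gamma4+1-p'\Big)\ \le\ \frac\gamma4\,(p')^8\big(1+8(1-p')\big)\ \le\ \frac\gamma4 .$$

Here we used $\gamma\ge\frac12$, and then $(p')^8\le\exp(-8(1-p'))$.

Conversely, take a correct block $U$ with $0.\omega(U)$ close to $\gamma$. By appending zeros to the input string we can make $U$ long, so that $\chi(U)$ is small. A word of $k$ copies of $U$ is accepted with probability $p(1-p)\cdot0.\omega(U)$, where $p=(1-\chi(U))^k$. For a suitable $k$ we have $|p-\frac12|\le\chi(U)$. So the supremum is $\gamma/4$. □

**Theorem 4.** Every left-computable number in $[0,1]$ is the Markov guarantee of a finite game with rewards $0$ and $1$ and deterministic transitions.

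**Proof.** The numbers $0$ and $1$ are trivial. Let $\xi\in(\frac19,\frac15)$ be left-computable. Then $\gamma:=4\xi/(1-\xi)$ is left-computable and lies in $(\frac12,1)$. Lemma 8 gives an automaton with $v=\gamma/4$. By Theorem 1 its game has $G_M=\underline G=\xi$.

Any left-computable number in $(0,1)$ can be written as $p_1+p_2\xi$, with such a $\xi$ and with positive rationals $p_1,p_2$ satisfying $p_1+p_2\le1$. Add a new initial state without choices, which leads to $1^*$, $s$ and $0^*$ with probabilities $p_1$, $p_2$ and $1-p_1-p_2$. The Markov guarantee is now $p_1+p_2\xi$. Finally apply Lemma 1. □

**Theorem 5.** It is undecidable whether a finite game with rational data has a value in Markov strategies. This holds already for a family with fixed states, actions and rewards, in which only the probabilities of one lottery vary. The same is true if limsup is replaced by liminf in (1.1).

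**Proof.** Take a left-computable $\xi\in(\frac19,\frac15)$ that is not computable, and take the game $\Gamma(\mathcal A)$ with $G_M=\underline G=\xi$ from the previous proof. Let $a\in(0,\frac12)$ be rational. Add an initial state in which $P_2$ chooses between moving to $s$ and a lottery that leads to $1^*$ with probability $a$ and to $0^*$ otherwise. By Theorem 1 the new game has

$$G_M=\underline G=\min\{a,\xi\},\qquad G=\overline G=a .$$

It has a value in Markov strategies if and only if $a\le\xi$. A decision procedure for this would compute $\xi$ by bisection.

For the last statement, interchange the players and replace $r$ by $1-r$. □

So under the pathwise criterion there is no effective test for the existence of a value in Markov strategies. And there is a single finite game for which no algorithm, by successive approximations or otherwise, produces $\varepsilon$-bands for the Markov guarantee for all $\varepsilon>0$. We have not determined whether the left-computable numbers are the only Markov guarantees of games with rational data.
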